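# Adaptive Stochastic Gradient Descent: What to Do with the Rejected Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the mini-batch size is proportional to the stepsize, a backtracking line search inspects more samples than it uses. We show that the fate of the unused samples decides whether the method works. If they are discarded, the adaptive method of Dvinskikh et al. moves away from the solution of a two-dimensional convex problem with Gaussian noise. If they are passed to the next iteration, the same method attains the optimal sample complexity $O(DR^2/\varepsilon^2)$, with no logarithmic factor. The Armijo test uses the mini-batch that makes the step, the stepsize may double at every iteration, and neither interpolation nor a bounded domain is assumed. For additive noise and stepsizes at most $1/(2L)$, the optimal bound holds even if the stepsizes are chosen by an adversary who sees all future samples.

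## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^n} f(x),\qquad f(x)=\mathbb E f(x,\xi),\tag{1}$$
where each $f(\cdot,\xi)$ is convex with $L$-Lipschitz gradient. We fix a minimizer $x^*$ with $\|x^0-x^*\|\le R$ and write $\Delta(x)=f(x)-f(x^*)$. For all $x$ we assume
$$\mathbb E\nabla f(x,\xi)=\nabla f(x),\qquad \mathbb E\|\nabla f(x,\xi)-\nabla f(x)\|^4\le D^2.\tag{2}$$
In particular, the variance is at most $D$.

Dvinskikh et al. [1, Algorithm 2] adapt to the unknown $L$ by backtracking, with stepsize $1/(2L_k)$ and batch size $D/(L_k\varepsilon)$. They aim at $O(LR^2/\varepsilon)$ iterations and $O(DR^2/\varepsilon^2)$ samples, the latter being optimal [2]. Because $L_k$ depends on the current batch, the noise terms are not martingale differences. The authors leave convergence open and expect that the gap can be closed. They prove a bound for a variant whose stepsize never increases. That bound needs light tails and a known range $[\underline L,\bar L]$, and it loses a factor $(\bar L/\underline L)^3$ and logarithms.

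Other work meets the same obstacle. The Armijo rule of [3] relies on interpolation. The method of [4] removes this assumption by making the stepsize non-increasing, and that of [5] resets the stepsize only at prescribed times. The line searches of [6, 7] use growing batches or gradient estimates of controlled relative accuracy. The bias of sample-size tests is discussed in [8] and avoided there by fixing the size in advance. Ji and Lan [9] note that no stochastic line search is known to reach the optimal sample complexity. Their accelerated method has no line search and estimates curvature on separate batches. Its bounds are optimal in $\varepsilon$, with additional problem-dependent factors.

| Paper | LS | Inc | N-Int | Opt | Ac |
|---|---|---|---|---|---|
| Vaswani et al. [3] | ✓ | ✓ | × | × | × |
| Dvinskikh et al. [1, Theorem 2] | ✓ | × | ✓ | × | × |
| Paquette and Scheinberg [7] | ✓ | ✓ | ✓ | × | × |
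| Jiang and Stich [4] | ✓ | × | ✓ | × | × |
| Ji and Lan [9] | × | ✓ | ✓ | × | ✓ |
| **This paper** | ✓ | ✓ | ✓ | ✓ | × |

*LS: line search on the gradient that makes the step. Inc: the stepsize may increase. N-Int: no interpolation. Opt: sample complexity $CDR^2/\varepsilon^2$ with absolute $C$. Ac: acceleration.*

Our starting point is a special feature of the rule in [1]. Each sample enters a step with the same weight $\eta=\varepsilon/(2D)$, whatever $L_k$ is. The line search therefore only decides where to cut a stream of samples, and it looks beyond the cut before deciding. *Does it matter what happens to the samples that were inspected but not used?*

We show that discarding them makes the expected bounds false. Keeping them makes both bounds true, up to an additive logarithm in the number of iterations. To our knowledge, this is the first optimal sample complexity for an Armijo search that tests its own batch and may increase the stepsize at every iteration, without interpolation. The idea of keeping rejected randomness is known from adaptive solvers for stochastic differential equations [10]. There it gives convergence to the correct solution as the steps tend to zero, whereas we need a non-asymptotic bound with steps of unrestricted length.

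Sect. 2 states the algorithm and proves the negative and the positive result. Sect. 3 treats arbitrary stepsize rules, and Sect. 4 discusses the scope of the results. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2 Stochastic convex optimization

### 2.1 Adaptive algorithm

Let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$. Put $f_t=f(\cdot,\xi_t)$ and $\mathcal F_t=\sigma(\xi_1,\dots,\xi_t)$, and write $(m,m+r]=\{m+1,\dots,m+r\}$.

> **Algorithm 1** (backtracking that keeps rejected samples)
>
> **Require:** $x^0$, weight $\eta$, slack $\varepsilon\ge0$, budget $T$, first batch size $r_0$ (a power of two).
>
> Set $t=0$, $k=0$, $r=r_0$. While $t<T$:
> 1. Put $J=(t,t+r]$ and $x^+=x^k-\eta\sum_{i\in J}\nabla f_i(x^k)$.
> 2. *Accept* $J$ if $t+r\le T$ and
> $$\tfrac12\|x^+-x^k\|^2\le\eta\sum_{i\in J}\big(f_i(x^k)-f_i(x^+)\big)+\tfrac12\eta r\varepsilon.\tag{3}$$
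> In that case put $x^{k+1}=x^+$, $B_k=J$, $t:=t+r$, $r:=2r$, $k:=k+1$.
> 3. Otherwise *reject* $J$ and put $r:=r/2$.
>
> **Ensure:** $\bar x^N=\sum_{k<N}h_kx^{k+1}\big/\sum_{k<N}h_k$, where $h_k=\eta|B_k|$ and $N$ is the number of accepted batches.

We call $J$ a *trial* at *position* $t$, with stepsize $\eta|J|$. With $\eta r=1/(2L_{k+1})$, condition (3) is the *sampled test* of [1, Sect. 2.4]. Replacing each $f_i$ in (3) by $f$ gives the *exact test* of [1, Algorithm 2].

The curvature met by a trial with $x^+\ne x^k$ is
$$\ell_J=\frac{2}{|J|\,\|x^+-x^k\|^2}\sum_{i\in J}\big(f_i(x^+)-f_i(x^k)-\langle\nabla f_i(x^k),x^+-x^k\rangle\big)\le L.$$
Substitution shows that (3) can fail only if $\eta|J|\ell_J>1$. We assume $\eta\le1/L$, so trials of size one are always accepted. For $\eta=\varepsilon/(2D)$ this means $\varepsilon\le2D/L$, which includes the whole range where the batch size $D/(L\varepsilon)$ is at least one.

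### 2.2 Discarding the rejected samples

In [1], every iteration draws new samples. We call this a *discarding version* of Algorithm 1 and run it for $N$ iterations without a budget. It may use either test. After a rejection it halves the stepsize and computes the mean gradient from the first half of the rejected batch, from a fresh batch of half the size, or from the whole rejected batch.

**Theorem 1.** *There are absolute constants $c,N_0>0$ with the following property. Let $\eta\le1/L$, $0<\varepsilon\le LR^2$ and $N\ge N_0$. Let $r_0$ be the least power of two with $\eta r_0\ge6/L$. There is a problem (1)–(2) on $\mathbb R^2$ with additive Gaussian noise on which each discarding version satisfies, with probability at least $3/4$,*
$$\Delta(\bar x^N)\ge c\Big(sR+\frac{s^2N}{L}\Big),\qquad s=\min\Big\{\sqrt{\eta LD},\ \frac{\sqrt{L\varepsilon}}{\ln N}\Big\}.$$

For $\eta=\varepsilon/(2D)$ and $N\asymp LR^2/\varepsilon$, the error is at least $cLR^2/\ln^2N$. The starting point already has error at most $LR^2/2$. Retuning does not give the expected complexity either. As $LR^2/\varepsilon\to\infty$, accuracy $O(\varepsilon)$ forces $1/(\eta L)=\Omega(DR^2/\varepsilon^2)$, so a single batch costs as much as the whole optimal budget.

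*Proof.* In the example, one coordinate oscillates so that every second iteration has a borderline test. The noise decides this test, and the resulting bias pushes the other coordinate uphill.

We first use units in which $\eta r_0=2$ and $\varepsilon=11/2$. Let $0<\tau\le c_1/\ln N$, where $c_1$ is a small absolute constant, and let $\gamma=\tau/150$. Define
$$F(u,w,\xi)=g(u)+\psi(w)+\xi(u+w),\qquad g(u)=\tfrac12u^2+(\tfrac12-u)_+^2 .$$
Here $\xi\sim\mathcal N(0,\tau^2r_0/2)$, $\psi(0)=0$, and $\psi'(w)$ is the projection of $w$ onto $[-\gamma,\gamma]$. These functions are convex with $3$-Lipschitz gradient. Their mean $F$ is minimized at $(1/3,0)$. We start from $(1,w^0)$ with $w^0\le0$.

A trial with stepsize $h$ and mean noise $\delta$ uses the gradient $G=\nabla F(x)+(\delta,\delta)$. It passes the exact test if and only if
$$\Gamma:=F(x-hG)-F(x)+\tfrac h2\|G\|^2-\tfrac{11}4\le0 .$$
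For the sampled test, add $-h\delta(G_1+G_2)$ to $\Gamma$. When $\delta=\gamma=0$ the values are as follows.

| $(u,h)$ | $(0,2)$ | $(0,1)$ | $(1,2)$ | $(1,1)$ | $(2,4)$ | $(2,2)$ | $(2,1)$ |
|---|---|---|---|---|---|---|---|
| $\Gamma$ | $0$ | $-2$ | $1/2$ | $-5/2$ | $127/2$ | $15/2$ | $-5/2$ |

Put $\beta=2\tau\sqrt{\ln N}\le2c_1$. Call an iteration *regular* if the mean noises it would use at stepsizes $h\ge1$ are at most $\beta$ in absolute value. For such trials with $h\le4$, the second coordinate contributes $O(\beta^2)$ to $\Gamma$, uniformly in $w$. By the table and induction, iterations come in pairs as long as they are regular.

* The first iteration starts at $u=1+O(\beta)$ with trial stepsize $2$, or at $u=2+O(\beta)$ with trial stepsize $4$. It accepts $h=1$, with some mean noise $a$. Since $g'(u)=u$ there, it ends at $u=-a$.
* The second tries $h=2$, with mean noise $\delta\sim\mathcal N(0,\tau^2/2)$. The trial point has first coordinate $2+5a-2\delta$. Expanding $\Gamma$ gives
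$$\Gamma=-Q+O(\beta^2),\qquad Q=\kappa\delta-15a,$$
where $\kappa=6$ for the exact test and $\kappa=4$ for the sampled test. If this trial is accepted, the iteration ends at $u=2+O(\beta)$. Otherwise it accepts $h=1$, with some mean noise $\delta'$, and ends at $u=1+O(\beta)$.

Given the past, each of these means is a centered Gaussian with variance at most $\tau^2$. So all $N$ iterations are regular with probability at least $1-6/N$.

During a regular pair, $w$ decreases by at least $\zeta-3\gamma$, where
$$\zeta=a+2\delta\,\mathbf 1_{Q\ge0}+\delta'\,\mathbf 1_{Q<0}-|2\delta-\delta'|\,\mathbf 1_{|Q|\le C\beta^2}.$$
Condition on the iterations before the pair. Then $a$ is independent of $(\delta,\delta')$, and $\mathbb E[\delta'\mid\delta]$ is $0$ or $\delta$, depending on the version. Hence the first three terms of $\zeta$ have total mean at least
$$\mathbb E[\delta\,\mathbf 1_{Q\ge0}]=\frac{\operatorname{Cov}(\delta,Q)}{\sqrt{2\pi\operatorname{Var}Q}}\ge\frac{\kappa\tau/2}{\sqrt{2\pi(\kappa^2/2+225)}}\ge\frac{\tau}{20}.$$
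Also $\mathbb P(|Q|\le C\beta^2)\le C\beta^2/\tau\le Cc_1$. For small $c_1$, the Cauchy–Schwarz inequality gives $\mathbb E\zeta\ge\tau/25$. Clearly $\mathbb E\zeta^2\le C\tau^2$.

Set $\zeta=\tau$ for pairs that begin after an irregular iteration, and apply Doob's maximal inequality to the centered sums of the $\zeta$'s. For large $N_0$, with probability at least $3/4$, all iterations are regular and
$$w^k\le w^0-\tau k/100+C\tau\sqrt N\qquad(k\le N).$$
The averaging weights are $1$ or $2$, so $\bar w^N\le w^0-\tau N/800$. The error is therefore at least $\psi(\bar w^N)\ge c\tau(|w^0|+\tau N)$.

To restore the units, put $h_*=\eta r_0/2\in[3/L,6/L)$, $\mu=2\varepsilon/11$ and $\lambda=\sqrt{\mu h_*}$. Take $f(x,\xi)=\mu F(x/\lambda,\xi)$ and $x^0=(\lambda,-R/2)$. The gradient has Lipschitz constant $3/h_*\le L$, and $\|x^0-x^*\|^2=4\lambda^2/9+R^2/4\le R^2$. Choose $\tau=cs\lambda/\mu$ with $c$ small. Since $\mu/\lambda\asymp\sqrt{L\varepsilon}$ and $r_0\asymp1/(\eta L)$, both (2) and $\tau\le c_1/\ln N$ hold. Multiplying the error by $\mu$ gives the claim. $\square$

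### 2.3 Keeping the rejected samples

Let $\hat L\le L$ be the average of $\ell_J$, with weights $|J|$, over the trials that fit in the budget and fail (3). Put $\hat L=0$ if there are none.

**Theorem 2.** *Let (2) hold, $\eta\le1/L$ and $r_0\le T$. The output of Algorithm 1 satisfies*
$$\mathbb E\Delta(\bar x^N)\le\Big(1+\frac{\eta r_0L}4\Big)\frac{R^2}{\eta T}+2\varepsilon+C\eta D.\tag{4}$$
*On every sample path, the total size of all trials is at most $6T$, and $N\le5\eta T\hat L+3\log_2(2T)$.*

Take $\eta=\varepsilon/(2D)$, $r_0=1$ and $T=\lceil DR^2/\varepsilon^2\rceil$. The expected error is then $O(\varepsilon)$ after $O(T)$ oracle calls and $O(\hat LR^2/\varepsilon+\log 2T)$ iterations. The method does not use $L$, and it uses $R$ only to decide when to stop.

The proof rests on three lemmas. By *run $n$* we mean Algorithm 1 with budget $n$, always on the same stream. The trials of run $T$ are called *real*, and we write $B_k=(t_k,t_{k+1}]$. Let $z_n$ be the last iterate of run $n$, and let $b_n$ be the size of its last accepted batch. Put $z_0=x^0$ and $b_0=r_0/2$. Both $z_n$ and $b_n$ are $\mathcal F_n$-measurable.

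**Lemma 1.** *If run $n$ visits position $m$, then every run $n'$ with $m\le n'\le n$ coincides with it until it arrives at $m$. In particular, a trial at position $m$ is always made from the point $z_m$ and has size at most $2b_m$.*

*Proof.* Before it arrives at $m$, run $n$ rejects each trial that extends beyond $m$. Run $n'$ has no larger budget, so it rejects these trials too. The other trials are decided by (3) alone. $\square$

Thus future samples affect whether position $m$ is visited, but they do not affect the iterate at that position.

Call $J=(m,m+r]$ a *possible* trial if $0\le m<T$ and $r$ is a power of two with $1\le r\le2b_m$. Write $z_J=z_m$. The *history* of $J$ consists of the trials of run $m$, followed by the larger possible trials at position $m$ in decreasing order of size. By Lemma 1, a real trial is possible, and its history consists of the earlier real trials.

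Write $I\prec J$ if $I$ belongs to the history of $J$ and contains $m+1$. Write $I\preceq J$ if $I\prec J$ or $I=J$. The *depth* of $J$ is
$$d(J)=1+\#\{I:I\prec J\}.$$
The event that $J$ is possible, and its depth, are $\mathcal F_m$-measurable.

The possible trials at position $m$ have total size at most $4b_m$. Hence, for every function $\chi\ge0$,
$$\sum_{J\text{ real}}|J|\chi(z_J)\le2r_0\chi(x^0)+4\sum_{k<N}|B_k|\chi(x^{k+1}).\tag{5}$$
In particular, $\sum_{J\text{ real}}|J|\le6T$.

**Lemma 2.** *On every sample path, for every $i\ge1$,*
$$\sum_{J\text{ possible},\ d(J)\le i}|J|\le6iT,\qquad\qquad\sum_{J\text{ real}}1.1^{\,d(J)-1}|J|\le12T.$$

*Proof.* For $m\ge1$ let $E_m=(m-b_m,m]$ be the last batch of run $m$. Suppose that $m<m'$ and that $E_m$ meets $E_{m'}$. Then $m'-b_{m'}<m$. By Lemma 1, run $m$ visits $m'-b_{m'}$. It tries $E_{m'}$ there and rejects it for exceeding the budget. Hence $E_{m'}\prec J$ for every possible trial $J$ at position $m$.

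Now consider the positions $m\ge1$ that carry a possible trial of depth at most $i$. If an index lies in $p$ of their sets $E_m$, then all trials at the smallest of these $p$ positions have depth at least $p$. So $p\le i$, and the sum of $b_m$ over all these positions is at most $iT$. The first sum in the lemma is therefore at most $2r_0+4iT\le6iT$.

For the second bound we count chains, as in proofs of the John–Nirenberg inequality [11]. Fix a real trial $I$. The real trials $J\succ I$ at the same position have total size less than $|I|$. Every other real $J\succ I$ is at the right end of an accepted batch contained in $I$. These batches are disjoint, so $\sum_{J\text{ real},\,J\succ I}|J|\le5|I|$.

Any two trials $I,I'\prec J$ are themselves related by $\prec$. Therefore, summing over real trials,
$$\sum_J\binom{d(J)-1}{p}|J|\le\sum_{I_1\prec\dots\prec I_p\prec J}|J|\le5^p\cdot6T.$$
Multiply by $10^{-p}$ and sum over $p\ge0$. $\square$

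Next we decompose the noise. Put
$$\phi_t=\eta(f-f_t),\qquad \phi_J=\sum_{t\in J}\phi_t,\qquad v=\eta^2D.$$
Integrating (2) along a segment gives, for fixed $x,y$,
$$\mathbb E[\phi_t(x)-\phi_t(y)]=0,\qquad\|\phi_t(x)-\phi_t(y)\|_{L^4}\le\sqrt v\,\|x-y\|.\tag{6}$$

For $1\le t\le T$, list the trials $I\prec\{t\}$ in order, followed by the singleton trial $\{t\}$. This list is $\mathcal F_{t-1}$-measurable. Run $T$ makes the same decisions as run $t-1$ until it accepts a trial containing $t$. So the real trials containing $t$ form an initial segment of the list, which ends with the accepted one.

Let $y_t=z_I$, where $I$ is the first trial in the list. For a possible trial $J$ and $t\in J$, put $y_{J,t}=z_{J'}$ if $t\le T$ and $J$ appears in the list with successor $J'$. Otherwise put $y_{J,t}=z_J$. All these points are $\mathcal F_{t-1}$-measurable. They have finite fourth moments, because $\|\nabla f_t(x)\|\le\|\nabla f_t(x^*)\|+L\|x-x^*\|$. Hence
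$$Y_J(n)=\sum_{t\in J,\ t\le n}\big(\phi_t(y_{J,t})-\phi_t(z_J)\big)$$
is a martingale in $n$, and $M=\sum_{t\le T}(\phi_t(y_t)-\phi_t(x^*))$ has mean zero.

Telescoping along each list gives
$$\sum_{k<N}\big(\phi_{B_k}(x^k)-\phi_{B_k}(x^*)\big)=M+\sum_{J\text{ real, rejected}}Y_J(T).\tag{7}$$
Similarly, let $I$ be a rejected real trial at position $t_a$, and let $t_e+1\in I$. Telescoping from $I$ onwards gives
$$\sum_{a\le k<e}\big(\phi_{B_k}(x^k)-\phi_{B_k}(x^a)\big)=\sum_{J\succeq I\text{ real, rejected}}Y_J(t_e).\tag{8}$$

We attach a displacement $A_J$ and an error $W_J$ to each real trial:
$$\begin{aligned}
J\text{ rejected:}\quad&A_J=\max_{t\in J}\|y_{J,t}-z_J\|,&&W_J=\max_n|Y_J(n)|;\\
J\text{ accepted:}\quad&A_J=\|x^+-z_J\|,&&W_J=\big(\phi_J(x^+)-\phi_J(z_J)\big)_+ .
\end{aligned}$$
Here $x^+=z_J-\eta\sum_{t\in J}\nabla f_t(z_J)$.

**Lemma 3.** *Let $J$ be a possible trial at position $m$, and let $\theta\in(0,1]$ be $\mathcal F_m$-measurable. There is a random variable $U_J\ge0$ with $\mathbb E[U_J^{3/2}\mid\mathcal F_m]\le C$ such that, whenever $J$ is real,*
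$$W_J\le\theta A_J^2+\frac{v|J|}{\theta}\,U_J.$$

*Proof.* Both pairs $(A_J,W_J)$ are defined whether or not $J$ is real. We prove the bound for each pair and add the two variables $U_J$. Throughout we condition on $\mathcal F_m$ only, so the samples in $J$ are independent with their original law. Write $r=|J|$ and $z=z_J$.

*The pair for a rejected trial.* Put $\rho=\sqrt{vr}/\theta$. For $q\ge0$, keep only the increments of $Y_J$ with $\|y_{J,t}-z\|\le2^q\rho$. The result is again a martingale. Write its maximal absolute value as $2^qH_q\,vr/\theta$.

Burkholder's inequality [12] states that $\mathbb E\max_n|\sum_{t\le n}\zeta_t|^4\le C\,\mathbb E(\sum_t\zeta_t^2)^2$ for martingale differences $\zeta_t$. Together with (6), it gives $\mathbb EH_q^4\le C$. Considering the least $q\ge0$ with $A_J\le2^q\rho$, we see that the claimed inequality holds with
$$U_J=H_0+\sup_{q\ge1}\big(2^qH_q-4^{q-1}\big)_+ .$$
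We have $(x-y)_+^{3/2}\le x^4/y^{5/2}$ for $x\ge0$, $y>0$. So the $3/2$-moment of the supremum is at most $C\sum_q16^q/32^{q-1}\le C$.

*The pair for an accepted trial.* Put $\delta_t=\nabla\phi_t(z)$ and $p=z-\eta r\nabla f(z)$, so that $x^+=p+\sum_{t\in J}\delta_t$. By independence, (2) and (6),
$$|\phi_J(p)-\phi_J(z)|\le\sqrt{vr}\,\|p-z\|\,H,\qquad\|x^+-p\|\le\sqrt{vr}\,H',$$
where $\mathbb EH^4\le C$ and $\mathbb EH'^4\le C$. Since $\|p-z\|\le A_J+\sqrt{vr}H'$,
$$\phi_J(p)-\phi_J(z)\le\theta A_J^2+\frac{vr}\theta\,(H^2+HH').$$

It remains to bound $\phi_J(x^+)-\phi_J(p)$ from above by a variable with $L^2$-norm at most $Cvr$. We use the leave-one-out argument of algorithmic stability (see [13]). The point $p_t=x^+-\delta_t$ does not depend on $\xi_t$. Smoothness of $f$ and convexity of $f_t$ give
$$\phi_t(x^+)-\phi_t(p)\le g_t+\langle\nabla\phi_t(p_t),\delta_t\rangle+\tfrac{\eta L}2\|\delta_t\|^2,\qquad g_t=\phi_t(p_t)-\phi_t(p).$$
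By (2), the last two terms together have $L^2$-norm at most $3v/2$. By (6), $\mathbb Eg_t^2\le v^2r$.

For $s\ne t$ put $g_t^s=\phi_t(p_t-\delta_s)-\phi_t(p)$, which does not depend on $\xi_s$. Both $g_t$ and $g_t^s$ have mean zero with respect to $\xi_t$. Therefore
$$\mathbb Eg_tg_s=\mathbb E(g_t-g_t^s)(g_s-g_s^t)\le v^2,$$
because each factor has second moment at most $v^2$ by (6). Thus $\mathbb E(\sum_tg_t)^2\le2v^2r^2$, as required. $\square$

*Proof of Theorem 2.* For any $x$, convexity of the $f_t$ gives
$$\tfrac12\|x^{k+1}-x\|^2\le\tfrac12\|x^k-x\|^2+\eta\sum_{t\in B_k}\big(f_t(x)-f_t(x^k)\big)+\tfrac12\|x^{k+1}-x^k\|^2 .$$
Bounding the last term by (3), we obtain
$$\tfrac12\|x^{k+1}-x\|^2\le\tfrac12\|x^k-x\|^2+h_k\big(f(x)-f(x^{k+1})+\tfrac\varepsilon2\big)+\phi_{B_k}(x^k)-\phi_{B_k}(x)+W_{B_k}.\tag{9}$$

From now on, sums over trials run over real trials unless stated otherwise. Put
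$$S=\sum_kh_k\Delta(x^{k+1}),\qquad W=\sum_Jd(J)W_J,\qquad\Sigma=\sum_J\eta|J|\big(\Delta(z_J)+\tfrac\varepsilon2\big).$$
Summing (9) with $x=x^*$ and using (7) gives
$$S\le\tfrac12R^2+\tfrac12\varepsilon\eta T+M+W.\tag{10}$$

To bound $W$ we use earlier iterates as comparison points, as in [14]. We claim that every real trial $I$ satisfies
$$\tfrac12A_I^2\le\eta|I|\big(\Delta(z_I)+\tfrac\varepsilon2\big)+\sum_{J\succeq I}W_J.\tag{11}$$
If $I=B_k$, this follows from (9) with $x=x^k$. If $I$ is rejected at position $t_a$, then $A_I=\|x^e-x^a\|$ for some $e\ge a$ with $t_e+1\in I$. Sum (9) over $a\le k<e$ with $x=x^a$ and apply (8). The batches involved satisfy $B_k\succ I$, and their stepsizes sum to at most $\eta|I|$. This proves (11).

When (11) is summed over $I$, each $W_J$ is counted $d(J)$ times. Hence $\sum_IA_I^2\le2(\Sigma+W)$. Lemma 3 with $\theta=1/(18d(J))$ now gives
$$W\le\tfrac1{18}\sum_JA_J^2+V\le\tfrac19(\Sigma+W)+V,\qquad V=18v\sum_Jd(J)^2|J|U_J.$$
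So $W\le\Sigma/8+9V/8$. By (5) and $\Delta(x^0)\le LR^2/2$, we have $\Sigma\le\eta r_0LR^2+4S+3\varepsilon\eta T$. Substituting in (10) and rearranging yields
$$S\le\big(1+\tfrac14\eta r_0L\big)R^2+\tfrac74\varepsilon\eta T+2M+\tfrac94V.\tag{12}$$

It remains to bound $\mathbb EV$. Whether $J$ is real can depend on its own samples. Whether it is possible with depth $i$ cannot. So Hölder's inequality and Lemmas 2 and 3 give
$$\begin{aligned}
\mathbb E\sum_{\substack{J\text{ real}\\d(J)=i}}|J|U_J&\le\Big(\mathbb E\sum_{\substack{J\text{ possible}\\d(J)=i}}|J|U_J^{3/2}\Big)^{2/3}\Big(\mathbb E\sum_{\substack{J\text{ real}\\d(J)=i}}|J|\Big)^{1/3}\\
&\le(CiT)^{2/3}\big(12T\cdot1.1^{1-i}\big)^{1/3}.
\end{aligned}$$
Multiplying by $i^2$ and summing over $i$ gives $\mathbb EV\le CvT$. Since $\mathbb EM=0$ and $\Delta(\bar x^N)\le S/(\eta T)$, inequality (12) implies (4).

Finally we count iterations. Each acceptance doubles $r$ and each rejection halves it, so $N$ is at most the number of rejections plus $\log_2(2T)$. Rejected trials have total size at most $5T$. A trial that fails (3) has $\eta|J|\ell_J>1$, so at most $5\eta T\hat L$ trials fit in the budget and fail.

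The positions of two trials of size $r$ differ by at least $r/2$. So at most two trials of each size $r\in[2,2T]$ exceed the budget. These account for at most $2\log_2(2T)$ further rejections. $\square$

## 3 Arbitrary stepsize rules

Theorem 2 uses the order in which backtracking inspects the stream. For additive noise and stepsizes at most $1/(2L)$, no assumption on the rule is needed.

Let $\eta\le1/(2L)$. Let $\Pi$ be the set of all partitions of $(0,T]$ into consecutive batches $B_k=(t_k,t_{k+1}]$ with $\eta|B_k|\le1/(2L)$. Each partition $\pi$ defines iterates
$$x^{k+1}_\pi=x^k_\pi-\eta\sum_{t\in B_k}\nabla f_t(x^k_\pi),\qquad x_\pi^0=x^0 .$$
There are exponentially many partitions once batches of size two are allowed. Even so, choosing the worst one in hindsight costs only a constant factor in the usual bound.

**Theorem 3.** *Let $\nabla f(x,\xi)=\nabla f(x)+\xi$. In place of (2), assume only that $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le D$. Then*
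$$\mathbb E\max_{\pi\in\Pi}\frac1T\sum_k|B_k|\,\Delta(x^k_\pi)\le\frac{R^2}{2\eta T}+7\eta D.$$

*Proof.* Choose a maximizing partition as a measurable function of the whole stream. For $t_k\le t<t_{k+1}$ put $y_t=x_\pi^k$, $g_t=\nabla f(y_t)$ and $j_t=t-t_k$. As in perturbed iterate analysis [15], define
$$X_0=x^0,\qquad X_{t+1}=X_t-\eta(g_t+\xi_{t+1}).$$
Then $X_{t_k}=x_\pi^k$, and
$$e_t:=X_t-y_t=-\eta j_tg_t-\eta\sum_{t_k<i\le t}\xi_i.$$
Let $n_t$ be the largest norm of $\xi_{t-j+1}+\dots+\xi_t$ over $0\le j\le\min\{t,1/(2L\eta)\}$. Doob's inequality in reversed time gives $\mathbb En_t^2\le2D/(L\eta)$.

Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$, and put
$$m_t=\mathbb E_{t+1}X_t-\mathbb E_tX_t,\qquad P_t=\mathbb E\|X_t-\mathbb E_tX_t\|^2 .$$
The bias at step $t$ is $\mathbb E\langle\xi_{t+1},X_t-x^*\rangle=\mathbb E\langle\xi_{t+1},m_t\rangle$. The quantity $P_t$ measures how much $X_t$ depends on the future. We show that it can grow only slowly and that each step removes $\mathbb E\|m_t\|^2$ from it.

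Fix $t$ and write $\tilde Z=Z-\mathbb E_{t+1}Z$. Then
$$P_t=\mathbb E\|\tilde X_t\|^2+\mathbb E\|m_t\|^2,\qquad P_{t+1}=\mathbb E\|\tilde X_t-\eta\tilde g_t\|^2.$$
Apply the inequality $\langle\nabla f(y)-\nabla f(y'),y-y'\rangle\ge\|\nabla f(y)-\nabla f(y')\|^2/L$ to two copies of $y_t$ that are independent given $\mathcal F_{t+1}$. This gives $\mathbb E\langle\tilde g_t,\tilde y_t\rangle\ge\mathbb E\|\tilde g_t\|^2/L$. Also $-2\langle\tilde g_t,\tilde e_t\rangle\le\|\tilde g_t\|^2/L+L\|\tilde e_t\|^2$. Since $\eta\le1/L$, it follows that
$$P_{t+1}\le P_t-\mathbb E\|m_t\|^2+\eta L\,\mathbb E\|e_t\|^2.$$
As $P_0=0$ and $P_T\ge0$,
$$\tfrac12\sum_{t<T}\mathbb E\|m_t\|^2\le\tfrac{\eta L}2\sum_{t<T}\mathbb E\|e_t\|^2\le\frac\eta{4L}\sum_{t<T}\mathbb E\|g_t\|^2+2\eta^2DT.\tag{13}$$

Now expand the square and use $\langle g_t,y_t-x^*\rangle\ge\Delta(y_t)+\|g_t\|^2/(2L)$:
$$\begin{aligned}
\|X_{t+1}-x^*\|^2-\|X_t-x^*\|^2\le{}&-2\eta\Delta(y_t)-\tfrac\eta L\|g_t\|^2+(2j_t+1)\eta^2\|g_t\|^2\\
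&+2\eta^2\|g_t\|n_{t+1}+\eta^2\|\xi_{t+1}\|^2-2\eta\langle\xi_{t+1},X_t-x^*\rangle .
\end{aligned}$$
On a batch, $g_t$ is constant and $(2j_t+1)\eta^2$ has average $\eta^2|B_k|\le\eta/(2L)$. Next,
$$2\eta^2\|g_t\|n_{t+1}\le\tfrac\eta{4L}\|g_t\|^2+4\eta^3Ln_{t+1}^2 .$$
The last term of the expansion has mean at most $2\eta^2D+\frac12\mathbb E\|m_t\|^2$. Sum over $t$, take expectations and apply (13). The terms with $\|g_t\|^2$ cancel, which leaves
$$2\eta\,\mathbb E\sum_{t<T}\Delta(y_t)\le R^2+13\eta^2DT.\qquad\square$$

## 4 Practical implementation and open questions

Keeping the rejected samples requires no stored gradients. One advances the data pointer by the size of the accepted batch only. The proof of (4) never uses the reason for a rejection. So (4) also holds if trials of size greater than one must pass further tests on their own samples, such as a variance test.

Theorem 2 is a bound in expectation, and the constant produced by our proof is large. We do not know whether the fourth moment in (2) can be replaced by the variance without a logarithmic loss. We also leave open whether keeping the samples repairs the accelerated method [1, Algorithm 3].
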